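# RETHINKING THE HARDNESS OF ONE WEISFEILER-LEHMAN ITERATION: A COUNTING PERSPECTIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A message-passing graph neural network of width $w$ that performs one Weisfeiler-Lehman (WL) iteration without error needs depth $\Omega\left(D+\frac{m}{w\log n}\right)$ on graphs with $n$ nodes, $m$ edges and diameter $D$. Existing proofs encode bit strings in graphs, convert the network into a two-party protocol, and invoke lower bounds for the Equality problem. We give a self-contained proof that applies the pigeonhole principle once. Join two copies of a graph by a path: the messages on the middle edge and the output colors then determine that graph. Counting graphs yields both terms of the bound, for every width. It also gains a factor of $\log(n^2/m)$ in the second term, which we show to be optimal. A short addition recovers the recent version of the theorem for unattributed graphs.

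## 1 INTRODUCTION

The Weisfeiler-Lehman (WL) test is the usual benchmark for the expressiveness of message-passing graph neural networks (MPGNNs). Xu et al. (2019) and Morris et al. (2019) showed that the two have the same distinguishing power. Later work asked how large the network must be. Loukas (2020a) derived depth-width trade-offs from the CONGEST model of distributed computing. Aamand et al. (2022) showed that messages of logarithmic length suffice for a WL iteration if a small probability of error is allowed.

Exact simulation is much more expensive. The main theorem of *Rethinking the Expressiveness of GNNs: A Computational Model Perspective* (Anonymous, 2024, Theorem 5) concerns deterministic and zero-error simulations of one iteration without preprocessing. It states that, however powerful the nodes are, the depth $d$ and width $w$ satisfy

$$d=\Omega\left(D+\frac{m}{w\log n}\right),\qquad\text{provided that } w=o\left(\frac{n}{\log n}\right). \tag{1}$$

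A later version of that work (Cui et al., 2026, Theorem 3.1) treats anonymous MPGNNs on unattributed graphs, allows larger color sets, and has no condition on the width. To our knowledge, the existing proofs all proceed by reduction from Equality.

We replace the reduction with a direct count, which has **three consequences**:

- **One Pigeonhole Argument Proves the Theorem.** We prove (1) for every width, with no encoding gadget, no two-party protocol and no cited lower bound (Theorem 1). The whole proof is in Appendix A.
- **The Count Is Optimal.** The same proof gives an extra factor of $\log(n^2/m)$, and a deterministic algorithm matches it (Theorem 2).
- **Unattributed Graphs Are Covered.** The same construction gives the theorem of Cui et al. (2026), even when nodes have identifiers (Theorem 3).

Section 2 fixes the problem and the model. Section 3 reviews the existing proofs and the ideas we borrow. Section 4 gives the construction and the results, and Section 5 lists open problems.

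## 2 PRELIMINARIES

This section collects the definitions. The problem and the model are those of Anonymous (2024).

### 2.1 NOTATIONS

Graphs are simple and undirected, and $N_G(u)$ is the set of neighbors of $u$ in $G$. Multisets are written $\{\!\{\cdot\}\!\}$. We put $[C]=\{0,\dots,C-1\}$ and $t^+=\max\{t,0\}$. Logarithms are to base 2.

### 2.2 THE WEISFEILER-LEHMAN PROBLEM

Given a graph $G=(V,E)$ and a coloring $\boldsymbol x\in[C]^V$, the *type* of a node $u$ is

$$\left(\boldsymbol x_u,\ \{\!\{\boldsymbol x_z:z\in N_G(u)\}\!\}\right).$$

In the *WL problem*, each node $u$ must output a color $\boldsymbol y_u\in[C]$, so that two nodes output the same color if and only if they have the same type. The bound (1) is stated for $C=|V|$ and, more generally, for $C$ polynomial in $|V|$.

### 2.3 DISTRIBUTED COMPUTING MODELS

An algorithm of *depth* $d$ and *bandwidth* $B$ runs for $d$ synchronous rounds. A node initially knows its unique ID, its color, the IDs of its neighbors, and $|V|$. In each round it uses its state to choose, for each neighbor, either silence or a message of at most $B$ bits. There are $2^{B+1}$ such choices. It then updates its state from what it receives. Its output is a function of its final state. All local functions are arbitrary, and there is no preprocessing.

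A randomized algorithm also has a seed, which contains all public and private random bits and is drawn independently of the input. The algorithm has *zero error* if it is correct with probability 1 on each input.

Anonymous (2024) models a width-$w$ MPGNN as a Resource-Limited CONGEST (RL-CONGEST) algorithm. For every resource class, this is a special case of the above with $B=w\lceil\log|V|\rceil$. The anonymous MPGNNs of Cui et al. (2026), with $p$ bits per coordinate, are a special case with $B=wp$.

## 3 DETOURS IN THE EXISTING PROOFS

We first describe the steps that our proof removes, and then the earlier ideas that it uses.

### 3.1 THE REDUCTION FROM EQUALITY CAN BE AVOIDED

**Encoding Strings Requires a Gadget.** Anonymous (2024) gives each of two players three groups of nodes, fixes a bijection between bit positions and pairs of indices, and lets each bit select one of two edges. It must then be checked that the output colors reflect equality of the strings. We use arbitrary $m$-edge graphs, so there is nothing to encode.

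**Deciding Equality Requires a Second Phase.** After the simulation, the players collect and compare output colors for another $1+\lceil m/n\rceil$ rounds. The condition on $w$ in (1) comes from these rounds. We never transmit the outputs, and only count their possible values.

**The Final Bound Has Several Sources.** The proof imports the deterministic and zero-error complexities of Equality, together with a comparison of public and private coins. The $\Omega(D)$ term is argued separately on a modified graph. Cui et al. (2026) observe that the seed of a zero-error network can be fixed, as we also do. Their proof, as outlined in their Section 3.1, retains the Equality encoding, the protocol, the imported lower bound and a locality argument for $\Omega(D)$. We obtain both terms from one inequality.

### 3.2 CUTTING AND PASTING IS CLASSICAL

Two executions that agree on a cut can be spliced together. This is the rectangle property of communication protocols, which underlies the fooling-set bound for Equality (Yao, 1979; Kushilevitz & Nisan, 1997). We prove the form we need in a few lines.

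The closest precedent for our construction is due to Göös & Suomela (2016). They join two copies of a graph by a path and use the pigeonhole principle to bound the size of locally checkable proofs of symmetry. Loukas (2020b) glues arbitrary graphs along a small cut to bound the capacity an MPGNN needs to identify isomorphism classes. Our contribution is the observation that this method applies directly to the WL problem, once the output colors are included in the label of the pigeonhole.

## 4 PROPOSED CONSTRUCTION AND OUR RESULTS

Both of our lower bounds use the following graphs.

**Definition 1 (Joined Graph).** *Let $D\ge3$, and let $H,H'$ be graphs on $\{1,\dots,s\}$. The graph $G(H,H')$ consists of a copy of $H$ on nodes $u_1,\dots,u_s$, a copy of $H'$ on nodes $v_1,\dots,v_s$, and a path $p_1,\dots,p_{D-1}$. In addition, $p_1$ is adjacent to every $u_i$, and $p_{D-1}$ is adjacent to every $v_i$. The node IDs are fixed independently of $H$ and $H'$.*

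```
       u_1 \                           / v_1
  H     :  -- p_1 -- ... -- p_{D-1} --    :     H'
       u_s /                           \ v_s
```

Figure 1: The graph $G(H,H')$. It is connected and has diameter exactly $D$.

### 4.1 ONE COUNT SHOWS THAT THE WL TEST NEEDS LARGE NETWORKS

Give $u_i$ and $v_i$ the color $i$. These two nodes then have the same type exactly when $i$ has the same neighbors in $H$ and $H'$. Suppose that the runs on $G(H,H)$ and $G(H',H')$ have the same outputs and the same messages on the middle edge. Splicing them gives a run on $G(H,H')$ in which each $u_i$ agrees with $v_i$, so $H=H'$. There must therefore be at least as many combinations of messages and outputs as there are graphs $H$.

**Theorem 1.** *Let $n\ge9$, $n\le m\le n^2$ and $3\le D\le n$ be integers. There is a family of colored connected graphs, each with $|V|=6n+D-1=\Theta(n)$ nodes, $2m+6n+D-2=\Theta(m)$ edges and diameter $D$, with the following property. If $C\ge|V|$ and $\log C\le m^{1/4}/4$, then every deterministic or zero-error algorithm of bandwidth $B$ that solves the WL problem on this family has depth*

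$$d\ \ge\ \left\lfloor\frac{D-1}{2}\right\rfloor+\frac{m\log(4n^2/m)}{4(B+1)}.$$

Every polynomial-size color set satisfies the upper bound on $\log C$ once $n$ is large. Substituting $B=w\lceil\log|V|\rceil$ gives

$$d=\Omega\left(D+\frac{m\log(4n^2/m)}{w\log n}\right)\qquad\text{for every } w\ge1. \tag{2}$$

Since $\log(4n^2/m)\ge2$, this implies (1) over the whole range $m\in[n,n^2]$ of the original proof. All proofs are given in the appendices, and that of Theorem 1 uses neither of the next two theorems.

### 4.2 THE COUNT IS OPTIMAL

Anonymous (2024, Theorem 6) gives an algorithm of depth $O(D+m/w)$, which leaves a logarithmic gap to (1). By (2), that algorithm is optimal whenever $m\le n^{2-\epsilon}$ for a constant $\epsilon>0$. Compressing its messages closes the gap at every density.

**Theorem 2.** *On connected graphs with $n\ge2$ nodes, $m$ edges, diameter $D$ and ID set $[n]$, the WL problem with $n\le C\le\mathrm{poly}(n)$ has a deterministic algorithm of bandwidth $w\lceil\log n\rceil$ and depth $O\left(D+\frac{m\log(n^2/m)}{w\log n}\right)$.*

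### 4.3 UNATTRIBUTED GRAPHS ARE ALSO HARD

Call a coloring *valid* if it induces the same partition as some number of WL iterations started from a constant coloring. Cui et al. (2026) require correctness only on valid colorings. They prove $d=\Omega\left(D+\frac{m}{wp}\right)$ for $8\le D\le n$ and $\log C=o(m)$. Their statement follows from the next theorem with $B=wp$.

**Theorem 3.** *For $n,m,D$ as in Theorem 1, there is a family of connected graphs, each with $\Theta(n)$ nodes, $\Theta(m)$ edges and diameter $D$, with the following property. If $|V|\le C\le2^m$, then every deterministic or zero-error algorithm of bandwidth $B$ that solves the WL problem for all valid colorings of these graphs has depth*

$$d\ \ge\ \frac14\left\lfloor\frac{D-1}{2}\right\rfloor+\frac{m}{8(B+1)}.$$

## 5 SOME OPEN PROBLEMS

We leave two questions open. (1) What is the optimal depth, as a function of $C$, for superpolynomial color sets? (2) What is the optimal depth with bounded error and $C=\Theta(n)$? The bounds of Cui et al. (2026) leave a gap in the second case. Our count does not apply there, because it needs one seed that is correct on the whole family.

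## 6 CONCLUSIONS

The hardness of one exact WL iteration follows from a single observation: when two copies of a graph are joined by a path, the messages on one edge and the output colors identify the graph. This gives an elementary proof of the depth-width trade-off for every width, and determines its exact order for polynomial-size color sets.

# Appendices

## A PROOF OF THEOREM 1

Let $L=\lfloor(D-1)/2\rfloor$. The edge $e=\{p_L,p_{L+1}\}$ separates $G(H,H')$ into a left half, containing the $u_i$, and a right half, containing the $v_i$.

**Lemma 1.** *Fix an input coloring and a deterministic algorithm of depth $d$ and bandwidth $B$. Let $T(H)$ record the messages crossing $e$, by round and direction, in the run on $G(H,H)$.*

*(a) $T$ takes at most $4^{(B+1)(d-L)^+}$ values.*

*(b) If $T(H)=T(H')$, then on $G(H,H')$ the left nodes go through the same states as on $G(H,H)$, and the right nodes go through the same states as on $G(H',H')$.*

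*Proof.* (a) Only the initial states of the $u_i$ and $v_i$ depend on $H$, and these nodes are at distance at least $L$ from both ends of $e$. A message sent in round $t$ depends only on initial states within distance $t-1$ of its sender. So the first $L$ rounds of $T(H)$ do not depend on $H$. Each later round has at most $(2^{B+1})^2$ possibilities.

(b) Call the run on $G(H,H)$ the reference run of the left nodes, and the run on $G(H',H')$ that of the right nodes. Every node starts in its reference state. If this still holds before some round, every node sends its reference messages in that round. Every node then also receives its reference messages: within a half the sender has the same reference run, and on $e$ the two reference runs agree. The claim follows by induction. □

*Proof of Theorem 1.* **The family.** Let $k=\lceil3n^{1/2}m^{1/4}\rceil$. Since $9\le n\le m\le n^2$, we have $9\le k\le3n$ and $k\le4m^{3/4}$. Let $\mathcal H$ be the set of graphs on $\{1,\dots,3n\}$ with exactly $m$ edges, all inside $\{1,\dots,k\}$. The family consists of the graphs $G(H,H')$ with $H,H'\in\mathcal H$, where $u_i$ and $v_i$ have color $i$ and the path has color $0$. These graphs have the stated size and diameter.

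The family is finite, so almost every seed of a zero-error algorithm is correct on all of it. By fixing such a seed, we may assume that the algorithm is deterministic.

**The injection.** On $G(H,H)$, the nodes $u_i$ and $v_i$ have the same type, so they output a common color $Y_i(H)$. We claim that

$$H\ \longmapsto\ \big(T(H),\,Y_1(H),\dots,Y_k(H)\big)$$

is injective on $\mathcal H$. Suppose that $H$ and $H'$ have the same image, and let $i\le k$. By Lemma 1(b), on $G(H,H')$ the node $u_i$ outputs $Y_i(H)$ and the node $v_i$ outputs $Y_i(H')$. These colors are equal, so $u_i$ and $v_i$ have the same type. The colors of their neighbors are $\{0\}\cup N_H(i)$ and $\{0\}\cup N_{H'}(i)$. Hence $N_H(i)=N_{H'}(i)$ for every $i\le k$, and so $H=H'$.

**The count.** We have $\binom k2\ge\frac49k^2\ge4n\sqrt m\ge m$ and $C^k\le2^m$. The inequality $\binom am\ge(a/m)^m$, the injection and Lemma 1(a) give

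$$\left(\frac{4n}{\sqrt m}\right)^m\ \le\ |\mathcal H|\ \le\ C^k\cdot4^{(B+1)(d-L)^+}\ \le\ 2^m\cdot4^{(B+1)(d-L)^+}.$$

Taking logarithms yields $4(B+1)(d-L)^+\ge m\log(4n^2/m)$. The right side is positive, so $(d-L)^+=d-L$, and the theorem follows. □

## B PROOF OF THEOREM 2

We use two standard facts about algorithms with $O(\log n)$-bit messages (Peleg, 2000). A breadth-first spanning tree with a given root can be built in $O(D)$ rounds. On this tree, $M$ packets of $O(\log n)$ bits can be gathered at the root, or broadcast from it, in $O(D+M)$ rounds.

With bandwidth $w\lceil\log n\rceil$, the second bound becomes $O(D+M/w)$. To see this, number the packets consecutively in $O(D)$ rounds, by sending subtree counts up the tree and offsets down. Then run $w$ copies of the procedure in parallel, giving packet $j$ to copy $j\bmod w$.

*Proof of Theorem 2.* As in Anonymous (2024, Theorem 6), node 0 gathers the colored graph, ranks the distinct types, and broadcasts the $n$ pairs consisting of an ID and its rank. We change only the encoding of the graph.

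Each node sorts the IDs of its neighbors as $z_1<z_2<\cdots$ and sets $z_0=-1$. It writes each gap $g=z_j-z_{j-1}$ as $\lfloor\log g\rfloor$ zeros followed by the binary expansion of $g$. This is the prefix code of Elias (1975), and it uses at most $1+2\log g$ bits. Over all nodes there are $2m$ gaps, with sum at most $n^2$. By concavity, their total length is at most

$$2m\left(1+2\log\frac{n^2}{2m}\right)\le4m\log\frac{n^2}{m}.$$

Each node cuts its string into pieces of $\lceil\log n\rceil$ bits, the last possibly shorter. It labels each piece with its ID, its color and the position of the piece. The number of packets is

$$M=O\left(n+\frac{m\log(n^2/m)}{\log n}\right).$$

The second term is $\Omega(n)$. If $m\le n^{3/2}$, this holds because $m\ge n-1$ and $\log(n^2/m)\ge\frac12\log n$. Otherwise it holds because $\log(n^2/m)\ge1$. The total depth $O(D+(M+n)/w)$ is therefore as claimed. □

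## C PROOF OF THEOREM 3

We let degrees play the role of the input colors, and run the algorithm four times.

*Proof.* **The family.** Let $k=\lceil3\sqrt m\rceil$, so that $9\le k\le3n$ and $\binom k2\ge4m$. Let $\mathcal H$ consist of the graphs on $\{1,\dots,10n\}$ obtained by choosing any $m$ edges inside $\{1,\dots,k\}$, and then joining each $i\le k$ to the $k+i$ nodes $k+1,\dots,2k+i$. Then $|\mathcal H|\ge4^m$. The graphs $G(H,H')$ with $H,H'\in\mathcal H$ have $\Theta(n)$ nodes, $\Theta(m)$ edges and diameter $D$.

There are finitely many inputs, so we may again fix a seed that is correct on all of them. Start from the all-zero coloring and run the algorithm four times, using each output as the next input. Every input is valid, so we obtain four successive WL colorings $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(4)}$ in $4d$ rounds.

**The ends of the path detect equality.** We claim that on $G(H,H')$, the nodes $p_1$ and $p_{D-1}$ have the same color in $\boldsymbol x^{(4)}$ if and only if $H=H'$. If $H=H'$, then by induction every node has the same color as its mirror image after each iteration.

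For the converse, call a node *light* if its degree is at most $k+1$, and let $\lambda(z)$ count the light neighbors of $z$. The nodes that are not light are exactly $p_1$, $p_{D-1}$, and the $u_i,v_i$ with $i\le k$. Consequently:

- $\lambda(u_i)=\lambda(v_i)=k+i$ for $i\le k$;
- $\lambda\ge10n-k>2k$ at $p_1$ and $p_{D-1}$;
- $\lambda\le2$ at all other nodes.

Thus, for $i\le k$, only $u_i$ and $v_i$ have $\lambda=k+i$. Within this graph, a node's color in $\boldsymbol x^{(1)}$ determines its degree, so its color in $\boldsymbol x^{(2)}$ determines its value of $\lambda$. Its color in $\boldsymbol x^{(3)}$ therefore determines both that value and the multiset of values of $\lambda$ at its neighbors.

Suppose that $p_1$ and $p_{D-1}$ agree in $\boldsymbol x^{(4)}$, and let $i\le k$. Some neighbor of $p_{D-1}$ agrees with $u_i$ in $\boldsymbol x^{(3)}$. This neighbor has $\lambda=k+i$, so it is $v_i$. For $j\le k$, the value $k+j$ occurs at a neighbor of $u_i$ exactly when $\{i,j\}\in E(H)$, and at a neighbor of $v_i$ exactly when $\{i,j\}\in E(H')$. Hence $H=H'$.

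**The count.** Apply Lemma 1 to the algorithm of depth $4d$, and let $Y(H)$ be the common final color of $p_1$ and $p_{D-1}$ on $G(H,H)$. By Lemma 1(b) and the claim, the map $H\mapsto(T(H),Y(H))$ is injective on $\mathcal H$. By Lemma 1(a),

$$4^m\le|\mathcal H|\le C\cdot4^{(B+1)(4d-L)^+}.$$

Since $C\le2^m$, this gives $4d\ge L+\frac{m}{2(B+1)}$. □
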